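# Bayes-Optimal Linear Features for Two Gaussians: A Constant Number of Extra Dimensions Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which $d$ linear features minimize the Bayes error between two Gaussian classes. The answer is classical when the classes share a mean or a covariance. The general problem is nonconvex, and has been approached since the 1960s through surrogate criteria and local search. We solve it up to an additive absolute constant in the number of features. We give $d+1$ explicit subspaces of dimension at most $d+O(1)$, each spanned by generalized eigenvectors of the two covariances and two further vectors. One of them has Bayes error no larger than that of *every* $d$-dimensional subspace. The constant does not depend on $d$, the ambient dimension, the priors, the separation of the classes or their conditioning. The subspaces are computed from one eigendecomposition and $d+1$ scalar convex minimizations. The same guarantee holds for the mutual information between the features and the label.

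## 1 Introduction

Many classifiers see only a few linear measurements of their input. Speech recognizers project acoustic vectors before fitting class models [Saon and Padmanabhan, 2000], and sensor networks can transmit only a few numbers to a detector [Bajović et al., 2011]. The basic model for choosing these measurements has two classes, $N(\mu_0,\Sigma_0)$ and $N(\mu_1,\Sigma_1)$ in $\mathbb R^n$. It asks for the $d$ linear features that allow the smallest probability of misclassification.

Two special cases are well understood. If $\Sigma_0=\Sigma_1$, the discriminant of Fisher [1936] loses nothing. If $\mu_0=\mu_1$, one should keep extreme generalized eigenvectors of $(\Sigma_1,\Sigma_0)$. When both parameters differ, a direction can trade mean separation against variance contrast, and the value of that trade depends on every other chosen direction. Chen and Kortje [2024] describe the general case as "still largely unsolved".

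The usual response is to optimize a bound on the error, such as the Bhattacharyya or Chernoff bound. These bounds are not tight, so they can rank subspaces incorrectly. Extra features do not obviously compensate, because the value of one more feature can be arbitrarily small. To match the optimum exactly, every loss must be bounded in terms of that marginal value.

**Summary of our results.** Write $\delta=\mu_1-\mu_0$ and $\Sigma_t=(1-t)\Sigma_0+t\Sigma_1$. For $p=0,\dots,d$, take $p+O(1)$ generalized eigenvectors from the top of the spectrum, $d-p+O(1)$ from the bottom, and
$$\Sigma_\alpha^{-1}\delta,\qquad \Sigma_\alpha^{-1}(\Sigma_1-\Sigma_0)\Sigma_\alpha^{-1}\delta ,$$
where $\alpha$ minimizes an explicit convex function of one variable. For some $p$, these features have Bayes error at most that of the best $d$ features (Theorem 5.1). Consequently, the least number of features that reaches a target error can be found within an additive constant. When $\Sigma_1\succeq\Sigma_0$ and $d$ exceeds an absolute constant, six extra features suffice. Theorem 5.3 gives the same result for mutual information.

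The proof has two parts. We first bound the error of all $d$-dimensional subspaces from below by a relaxation, in which the mean and variance information of a direction can be used separately. We then convert the relaxation into actual features without increasing its error. We do not compute the absolute constant in general, and we do not obtain an optimal subspace of dimension exactly $d$.

## 2 Related work

Exact solutions are known in restricted settings. Anderson and Bahadur [1962] show that the best *linear* decision rules use a direction $\Sigma_t^{-1}\delta$. For equal means, Kadota and Shepp [1967] and Dwivedi et al. [2022] show that generalized eigenvectors optimize several divergences. For general parameters, Bajović et al. [2011] maximize the Kullback–Leibler and Chernoff distances globally when $d=1$, and proceed greedily when $d>1$. Wu and Hao [2021] study the Bayes error when $d=1$. Lossless reductions are characterized [e.g., Cook and Forzani, 2009], but generically they need all $n$ dimensions.

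For general $d$, one line of work differentiates the error and searches locally [Guseman et al., 1975; Lee et al., 1998]. Another optimizes surrogate criteria [Saon and Padmanabhan, 2000; Loog and Duin, 2004; Herrera-Esposito and Burge, 2025]. Closest to our algorithm are the constructions of Fukunaga [1990] and Chen and Kortje [2024], which combine eigenvectors with a Fisher-type direction. We keep that form, but choose the pooled covariance differently and add a second direction. To our knowledge, no published efficient method is guaranteed to match the Bayes error of the best $d$ features using $d+O(1)$ features.

Our analysis uses several standard tools: infinitely divisible experiments [Le Cam, 1986], Gauss and Gauss–Lobatto quadrature [Golub and Meurant, 2010], Naimark's dilation, and the saddlepoint method [Daniels, 1954]. We prove the statements we need from them.

## 3 Notation and the Bayes error

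The covariances are positive definite and the priors are $\pi_0,\pi_1>0$. After an affine change of variables, the classes are $N(0,I)$ and $N(\mu,I+A)$ with $A\succ -I$. We call $(A,\mu)$ an *instance*.

We identify a subspace with a matrix $W$ whose columns are an orthonormal basis of it. The features $W^\top x$ form the instance $(S,m)=(W^\top AW,W^\top\mu)$, the *compression* to $W$. We say that $W$ has *type* $(p,q)$ if $S$ has at most $p$ positive and at most $q$ negative eigenvalues.

**Definition 3.1 (Bayes-optimal features).** Let $f_0,f_1$ be the class densities of $W^\top x$, and let $\mathrm{err}(W)=\int\min(\pi_0f_0,\pi_1f_1)$. The problem is to attain $\mathrm{opt}_d=\min_{\dim W=d}\mathrm{err}(W)$.

### 3.1 Profiles

A *profile* is a finite positive measure $\nu$ with compact support in $(-1,\infty)$. Put
$$D_\nu(t)=\int\frac{d\nu(\theta)}{1+t\theta},\qquad H_\nu(t)=\exp\Big(-\tfrac12t(1-t)D_\nu(t)\Big).$$
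Let $Z(\tau)$ be the profile with density $|\theta|/(1+\theta)$ between $0$ and $\tau$, so that
$$t(1-t)D_{Z(\tau)}(t)=\log(1+t\tau)-t\log(1+\tau).$$
Suppose $S$ has eigenvalues $\theta_j$, and $m$ has coordinates $m_j$ in an eigenbasis. Let $M(S,m)$ place mass $m_j^2$ at $\theta_j$, and define
$$\nu(W)=\nu(S,m)=\sum_jZ(\theta_j)+M(S,m).$$
A Gaussian integral gives $\int f_0^tf_1^{1-t}=H_{\nu(W)}(t)$ whenever $I+(\operatorname{Re}t)S\succ0$.

On the line $t=\frac12+i\omega$ we have $\min(a,b)=\frac1{2\pi}\int\frac{a^tb^{1-t}}{t(1-t)}d\omega$ for $a,b>0$. Hence $\mathrm{err}(W)=\mathrm{err}(\nu(W))$, where for any profile we define
$$\mathrm{err}(\nu)=\frac1{2\pi}\int_{\mathbb R}\frac{\pi_0^t\pi_1^{1-t}H_\nu(t)}{t(1-t)}\,d\omega .\tag{1}$$
On this line $|H_\nu|\le1$ and $t(1-t)=\frac14+\omega^2$. So $\mathrm{err}$ is continuous under pointwise convergence of $H_\nu$.

**Lemma 3.2.** If $\nu\le\nu'$ as measures, then $\mathrm{err}(\nu')\le\mathrm{err}(\nu)$.

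The proof is in Appendix B. With Cauchy interlacing, the lemma recovers the classical solution for $\mu=0$.

## 4 A relaxation

Two examples show what a solution must contain. First, let $A$ be diagonal with tiny distinct entries, and let $\mu=(1,\dots,1)$. Any $k$ eigenvectors retain only a fraction $k/n$ of $\|\mu\|^2$, while the single feature $\mu$ retains all of it.

Second, let $A=\mathrm{diag}(1,2,3I_N)$ and $\mu=R\,(1,1,0,\dots,0)$. As $R\to\infty$, the best single feature has error $\exp(-\frac{R^2}2\max_{[0,1]}h+o(R^2))$, where $h(t)=t(1-t)\big(\frac1{1+t}+\frac1{1+2t}\big)$. The maximum is not at $t=\frac12$, so Fisher's direction $(I+A/2)^{-1}\mu$ has a strictly smaller exponent. Adding the $N$ leading eigenvectors improves its error by at most a factor independent of $R$. Thus no fixed number of extra eigenvectors repairs the wrong choice of pooled covariance.

Throughout, $c\ge6$ is an absolute integer constant, fixed in Section 5. Let $\Omega=\{t\in\mathbb R:I+tA\succ0\}$, an open interval containing $[0,1]$.

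**Definition 4.1.** For $0\le p\le d$, let $U_p$ be spanned by eigenvectors of $A$ for its $\max(p+4,c)$ largest positive eigenvalues and its $\max(d-p+4,c)$ most negative eigenvalues. If a side has fewer eigenvalues, take all of them. Let $(B,\eta)$ be the compression to $U_p^\perp$. Let $[\tau_-,\tau_+]$ be the smallest interval containing $0$ and the spectrum of $B$.

**Theorem 4.2.** Suppose $\tau_-<\tau_+$, and let $\alpha\in\Omega$. There is a profile $M_0$ consisting of at most three atoms in $[\tau_-,\tau_+]$ such that
$$D_{M_0}(t)=\eta^\top(I+tB)^{-1}\eta+O\big((t-\alpha)^4\big)\quad\text{as }t\to\alpha,$$
and every subspace $W$ of type $(p,d-p)$ satisfies
$$\mathrm{err}(W)\ \ge\ \mathrm{err}\big(\nu(U_p)-Z(\tau_+)-Z(\tau_-)+M_0\big).$$

The subtracted terms are slack, which we spend in Section 5. The proof rests on three lemmas, proved in Appendix B. The first moves all but one of the eigenvalues of $B$ to the ends of the interval.

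**Lemma 4.3 (Dilation).** In the setting of Theorem 4.2, let $k=\dim U_p^\perp$. Then $(B,\eta)$ is a compression of an instance $(\hat B,\hat\eta)$ with $\hat B=\mathrm{diag}(\tau_+I_k,\tau_-I_k,\tau_0)$ for some $\tau_0\in[\tau_-,\tau_+]$, and
$$\hat\eta^\top(I+t\hat B)^{-1}\hat\eta=\eta^\top(I+tB)^{-1}\eta+O\big((t-\alpha)^4\big).$$

The second says that some optimal subspace is coupled to its complement through at most two directions.

**Lemma 4.4 (Decoupling).** In any instance $(A,\mu)$, the error among subspaces of type $(p,q)$, of any dimension, is minimized by some $W$ with
$$\dim(W+AW+\mathrm{span}\,\mu)\le\dim W+2 .$$

The third says that the data processing inequality survives the removal of variance information from both sides.

**Lemma 4.5 (Cancellation).** Let $X$ be a subspace of an instance $(A,\mu)$, let $-1<\tau_-\le0\le\tau_+$, and let $j\ge0$ be an integer. Suppose the compression of $A$ to $X$ has at least $j+2$ eigenvalues $\ge\tau_+$ if $\tau_+>0$, and at least $j+2$ eigenvalues $\le\tau_-$ if $\tau_-<0$. Then, with $Z=j\,(Z(\tau_+)+Z(\tau_-))$,
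$$\mathrm{err}(\nu(A,\mu)-Z)\le\mathrm{err}(\nu(X)-Z).$$

**Proof of Theorem 4.2.** Replace the block $(B,\eta)$ of $(A,\mu)$ by $(\hat B,\hat\eta)$, and call the result $(\hat A,\hat\mu)$. Set $M_0=M(\hat B,\hat\eta)$. Every compression of $(A,\mu)$ is a compression of $(\hat A,\hat\mu)$. So the subspace $W'$ of type $(p,d-p)$ that Lemma 4.4 gives for $(\hat A,\hat\mu)$ satisfies $\mathrm{err}(W')\le\mathrm{err}(W)$.

Let $X=W'\oplus(W'+\hat AW'+\mathrm{span}\,\hat\mu)^\perp$. It has codimension at most two. Its compression has the form $(S'\oplus N,\ m'\oplus0)$, where $(S',m')$ is the compression to $W'$.

Suppose $\tau_+>0$. Then $\hat A$ has at least $k+\max(p+4,c)$ eigenvalues $\ge\tau_+$. By interlacing, $S'\oplus N$ has at least $k+\max(p+2,4)$ such eigenvalues. At most $p$ belong to $S'$, so at least $k+2$ belong to $N$. The same count applies to $\tau_-$ if it is negative.

Put $Z=(k+2)(Z(\tau_+)+Z(\tau_-))$. The count shows that Lemma 4.5 applies with $j=k+2$, and that $\nu(X)-Z\ge\nu(W')$. Since $Z(\tau_0)\le Z(\tau_+)+Z(\tau_-)$, we also have
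$$\nu(\hat A,\hat\mu)-Z\ \le\ \nu(U_p)-Z(\tau_+)-Z(\tau_-)+M_0=:\bar\nu .$$
Lemmas 3.2 and 4.5 now give
$$\mathrm{err}(\bar\nu)\le\mathrm{err}(\nu(\hat A,\hat\mu)-Z)\le\mathrm{err}(\nu(X)-Z)\le\mathrm{err}(W')\le\mathrm{err}(W).\qquad\square$$

## 5 Algorithm and analysis

The algorithm replaces the three atoms of $M_0$ by two actual features that match the same four Taylor coefficients at $\alpha$. We show that when $\alpha$ is a saddle point, the slack in Theorem 4.2 pays for this replacement.

**Theorem 5.1.** There is an absolute constant $c$ such that, for all instances, priors and $d\le n$, Algorithm 1 returns a subspace $V$ with
$$\dim V\le d+2c+2\qquad\text{and}\qquad\mathrm{err}(V)\le\mathrm{opt}_d .$$
If $A\succeq0$ and $d\ge c$, then $\dim V\le d+6$.

> **Algorithm 1: Saddlepoint features**
>
> **Input:** an instance $(A,\mu)$, priors $\pi_0,\pi_1$, and $d$.
>
> 1. Diagonalize $A$. For $p=0,\dots,d$, form $U_p$ and carry out steps 2 and 3.
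> 2. With $a_i$ ranging over the eigenvalues of $A$ on $U_p$, let $\alpha$ minimize over $\Omega$ the function
> $$\Psi_p(t)=t\log\frac{\pi_0}{\pi_1}-\frac{t(1-t)}2\mu^\top(I+tA)^{-1}\mu-\frac12\sum_i\big[\log(1+ta_i)-t\log(1+a_i)\big].$$
> If there is no minimizer, set $\alpha=\frac12$.
> 3. Set $V_p=U_p+\mathrm{span}\{(I+\alpha A)^{-1}\mu,\ (I+\alpha A)^{-2}A\mu\}$.
> 4. **Return** the $V_p$ with the smallest error.

We first recenter profiles at a real point $\alpha$ with $1+\alpha\theta>0$ on their support. Write $t=\alpha+\zeta$ and $u(\theta)=\theta/(1+\alpha\theta)$, an increasing function of $\theta$. Let $\nu^\alpha$ be the image of $d\nu/(1+\alpha\theta)$ under $u$, so that $D_\nu(t)=\int d\nu^\alpha(u)/(1+\zeta u)$. Direct expansion gives
$$\frac{t(1-t)}{1+\zeta u}=\alpha(1-\alpha)+l(u)\,\zeta-g(u)\frac{\zeta^2}{1+\zeta u},\tag{2}$$
where
$$l(u)=1-2\alpha-\alpha(1-\alpha)u,\qquad g(u)=(1-\alpha u)(1+(1-\alpha)u)=\frac{1+\theta}{(1+\alpha\theta)^2}>0 .$$
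Let $\rho_\nu=g\,\nu^\alpha$. For a positive measure $\rho$ of mass $|\rho|$, let $K_\rho(\zeta)=\frac{\zeta^2}2\int\frac{d\rho(u)}{1+\zeta u}$. Then
$$H_\nu(\alpha+\zeta)=H_\nu(\alpha)\exp\Big(-\frac\zeta2\int l\,d\nu^\alpha+K_{\rho_\nu}(\zeta)\Big).\tag{3}$$
In particular $\log H_\nu$ is convex, and so is $\Psi_p$.

A change of variables shows that $\rho_{Z(\tau)}$ is the measure $|u|\,du$ between $0$ and $u(\tau)$. Each Gaussian coordinate therefore contributes a *component*: the measure $|u|\,du$ between $0$ and some $u_i$, plus an atom of mass $v_i\ge0$ at $u_i$. The next lemma, proved in Appendix A, holds uniformly over all collections of components.

**Lemma 5.2.** There are absolute constants $c_0,c_1,c_2>0$ such that the following holds for every $c\ge c_0$. Let $z$ be the measure $|u|\,du$ between $0$ and $u_*$, where $\kappa=|u_*|>0$. Let
$$\rho=\sum_{i\ge1}\rho_i-y+\rho_0 ,$$
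where:

- the $\rho_i$, $i\ge1$, are countably many components of finite total mass, and at least $c$ of them have $u_i/u_*\ge1$;
- $0\le y\le z$;
- $\rho_0$ is a positive measure of mass $v_0$ on $[-\kappa,\kappa]$.

Let $|a|\le\kappa$, $s^2=|\rho|$ and $r^2=c\kappa^2+v_0$. Define $\Lambda[\psi]=\frac1{2\pi}\int\psi(i\omega)\,e^{ia\omega+K_\rho(i\omega)}\,d\omega$. Then for all $w,w_1,\dots,w_5\in[-\kappa,\kappa]$,
$$\text{(i)}\quad\Lambda\Big[\frac1{1+\zeta w}\Big]\ge\frac{c_1}s,\qquad\qquad\text{(ii)}\quad\Big|\Lambda\Big[\frac{\zeta^4}{\prod_j(1+\zeta w_j)}\Big]\Big|\le\frac{c_2}{s\,r^4}.$$

**Proof of Theorem 5.1.** Fix an integer $c\ge\max(6,c_0,46c_2/c_1)$. The dimension bounds follow from Definition 4.1. Let $W$ attain $\mathrm{opt}_d$, and choose $p$ so that $W$ has type $(p,d-p)$. We show that $\mathrm{err}(V_p)\le\mathrm{err}(W)$. Since $U_p$ is invariant under $A$,
$$V_p=U_p\oplus F,\qquad F=\mathrm{span}\{(I+\alpha B)^{-1}\eta,\ (I+\alpha B)^{-2}B\eta\}.$$

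**Case 1: $\tau_-=\tau_+=0$.** Then $B=0$, and $V_p$ has the same profile as the whole space. The claim follows from data processing.

**Case 2: $\tau_-<\tau_+$ and $\Psi_p$ has no minimizer.** The convex function $\Psi_p$ tends to $+\infty$ at each finite endpoint of $\Omega$. So it is bounded above as $t$ tends to some infinite endpoint.

By interlacing, the eigenvalues $\theta_j$ of $S$ satisfy $\sum_jZ(\theta_j)\le\sum_iZ(a_i)$. Also $m^\top(I+tS)^{-1}m\le\mu^\top(I+tA)^{-1}\mu$ on $\Omega$. For $t\in\Omega\setminus[0,1]$ it follows that
$$\int(\pi_0f_0)^t(\pi_1f_1)^{1-t}\le\pi_1e^{\Psi_p(t)}.$$
The left side stays bounded as $t\to+\infty$ or as $t\to-\infty$, so one of $\pi_0f_0$ and $\pi_1f_1$ dominates the other everywhere. Hence $\mathrm{err}(W)=\min(\pi_0,\pi_1)\ge\mathrm{err}(V_p)$.

**Case 3: $\tau_-<\tau_+$ and $\Psi_p'(\alpha)=0$.** Choose $\tau\in\{\tau_-,\tau_+\}$ to maximize $|u(\tau)|$, and put
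$$u_*=u(\tau),\qquad\kappa=|u_*|,\qquad G=(1+|\alpha|\kappa)(1+|1-\alpha|\kappa).$$
On $[-\kappa,\kappa]$ we have $g\le G$ and $|l|\le G/\kappa$.

*Step 1: the mismatch.* Let $M_0$ be as in Theorem 4.2, and let $M_1=M(F^\top BF,F^\top\eta)$. Put
$$B'=B(I+\alpha B)^{-1},\qquad\eta'=(I+\alpha B)^{-1/2}\eta .$$
The expression $D_{M_1}(t)=\eta^\top F(F^\top(I+tB)F)^{-1}F^\top\eta$ does not depend on the basis of $F$. So $M_1^\alpha$ is the spectral measure of the compression of $(B',\eta')$ to $\mathrm{span}\{\eta',B'\eta'\}$. Its moments of order $j\le3$ are $\eta'^\top B'^j\eta'$. By Theorem 4.2, these are also the moments of $M_0^\alpha$.

The two measures have at most five atoms together, all in $[-\kappa,\kappa]$. Over the common denominator, the difference of their transforms has a numerator of degree at most four that vanishes to order four. Thus
$$\Delta:=D_{M_0}-D_{M_1}=\frac{e\,\zeta^4}{\prod_{j=1}^5(1+\zeta w_j)}$$
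for a real number $e$ and some $|w_j|\le\kappa$.

Because $g$ is quadratic, $\rho_{M_0}$ and $\rho_{M_1}$ have the same mass $v_0$. By (2),
$$t(1-t)\Delta=-\zeta^2\int\frac{d(\rho_{M_0}-\rho_{M_1})}{1+\zeta u}.$$
Evaluate this at $\zeta=i/\kappa$, where $1\le|1+\zeta u|\le\sqrt2$ and $|t(1-t)|\ge G/(2\kappa^2)$. We obtain
$$|e|\le23\,v_0\kappa^4/G.\tag{4}$$

*Step 2: the slack.* Define the profile $Y$ by $Y^\alpha=|u|\,du/G$ between $0$ and $u_*$. Then $Y\le Z(\tau)$ and $|Y^\alpha|=\kappa^2/(2G)$. For $\lambda\in[0,1]$, let
$$\nu_\lambda=\nu(U_p)-(1-\lambda)Y+(1-\lambda)M_0+\lambda M_1 .$$
Theorem 4.2 and Lemma 3.2 give $\mathrm{err}(\nu_0)\le\mathrm{err}(W)$. Since $\nu(V_p)\ge\nu_1$, we also have $\mathrm{err}(V_p)\le\mathrm{err}(\nu_1)$. It remains to show that $\mathrm{err}(\nu_\lambda)$ is nonincreasing.

*Step 3: the comparison.* By (1),
$$\frac d{d\lambda}\mathrm{err}(\nu_\lambda)=-\frac1{4\pi i}\int_{\operatorname{Re}t=1/2}\pi_0^t\pi_1^{1-t}H_{\nu_\lambda}(t)\,\big(D_Y(t)-\Delta(t)\big)\,dt .$$
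The integrand is analytic for $\operatorname{Re}t\in\Omega$. Since $\nu_\lambda\ge(c-1)Z(\tau)$, formula (3) shows that it is $O(|t|^{-(c-1)/2})$, uniformly on bounded closed substrips. This justifies the differentiation and lets us move the line to $\operatorname{Re}t=\alpha$.

On that line, $\pi_0^t\pi_1^{1-t}H_{\nu_\lambda}(t)$ is a positive constant times $e^{a\zeta+K_\rho(\zeta)}$, where $\rho=\rho_{\nu_\lambda}$ and $a$ is the logarithmic derivative at $\alpha$. The moment matching and $\Psi_p'(\alpha)=0$ leave only the contribution of $Y$ to $a$. So $|a|\le\frac12\int|l|\,dY^\alpha\le\kappa/4$.

Lemma 5.2 therefore applies, with the components of $U_p$, with $y=(1-\lambda)\rho_Y$, and with $\rho_0=(1-\lambda)\rho_{M_0}+\lambda\rho_{M_1}$. Using (4) and $r^4\ge c\kappa^2v_0$,
$$\Lambda[D_Y-\Delta]\ \ge\ \frac{\kappa^2}{2G}\cdot\frac{c_1}s-\frac{23v_0\kappa^4}G\cdot\frac{c_2}{sr^4}\ \ge\ \frac{\kappa^2}{Gs}\Big(\frac{c_1}2-\frac{23c_2}c\Big)\ \ge\ 0 .$$
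The derivative of the error is a negative multiple of this quantity. $\square$

The argument extends to the mutual information $I(W)$ between the label and $W^\top x$.

**Theorem 5.3.** In Algorithm 1, let $\alpha$ minimize $\Psi_p(t)-\log\sin\pi t$ over $(0,1)$, and return the $V_p$ with the largest mutual information. The dimension bounds of Theorem 5.1 hold, and $I(V)\ge I(W)$ for every $d$-dimensional $W$.

**Proof.** We use the Mellin formula $\log(1+x)=\frac1{2\pi}\int\frac{\pi x^t}{t\sin\pi t}\,d\omega$ on $t=\frac12+i\omega$. It shows that the conditional entropy of the label is (1) with an additional factor $k(t)=\pi/\sin\pi t$.

On this line $k=\pi/\cosh\pi\omega$, which is bounded and is the Fourier transform of a positive measure. So the proofs in Appendix B, and hence Theorem 4.2, hold with this factor included. Case 1 is unchanged, and Case 2 does not arise. In Case 3, with $u_j=1/(\alpha+j)$,
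$$k(\alpha+\zeta)=k(\alpha)\,e^{-\pi\zeta\cot\pi\alpha}\prod_{j\in\mathbb Z}\frac{e^{\zeta u_j}}{1+\zeta u_j}.$$
Each factor of the product adds to $\rho$ two components with endpoint $u_j$ and no atom. Their total mass is finite. The new choice of $\alpha$ cancels the linear term, so Step 3 applies as before. $\square$

**Runtime.** We count operations in real arithmetic. Whitening and diagonalization take $O(n^3)$ operations. For each $p$, evaluating $\Psi_p'$ costs $O(n)$, and $\alpha$ is found by bisection. The proof needs only $|\Psi_p'(\alpha)|\le3\kappa/4$. The profile of $V_p$ then comes from a $2\times2$ eigenproblem.

Its error is the scalar integral (1), a standard computation for Gaussian quadratic forms [Imhof, 1961]. The list $V_0,\dots,V_d$ contains a subspace that meets the guarantee exactly. If the errors are evaluated to within $\varepsilon$, the final selection loses at most $2\varepsilon$.

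## 6 Future work

Can the optimum be matched in polynomial time with one extra feature, or with none? Our relaxation needs only four extra eigenvectors on each side. The larger constant $c$ comes from Lemma 5.2, so sharper density estimates would reduce it directly. We have also assumed that the parameters are known, and it would be useful to determine how many samples are needed to compete with the best $d$ features.

## A Density estimates at the saddle point

This appendix proves Lemma 5.2. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants that do not depend on $c$.

### A.1 Setup

For any $\rho$, the function $K_\rho$ is the cumulant generating function of a variable with mean zero and variance $|\rho|$. Indeed, an atom at $u\ne0$ gives a centered compound Poisson variable with exponential jumps, an atom at $0$ gives a Gaussian, and general measures follow by limits.

A component has mass $s_i^2=u_i^2/2+v_i$ and
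$$K_i(\zeta)=\tfrac12\big[\zeta u_i-\log(1+\zeta u_i)\big]+\frac{v_i\zeta^2}{2(1+\zeta u_i)}.$$
This is the cumulant generating function of $Q_i=-u_i(\xi^2-1)/2+\sqrt{v_i}\,\xi$, with $\xi$ standard normal. Using $e^x\ge1+x$,
$$|e^{K_i(i\omega)}|=(1+u_i^2\omega^2)^{-1/4}\exp\Big(-\frac{v_i\omega^2}{2(1+u_i^2\omega^2)}\Big)\le(1+2s_i^2\omega^2)^{-1/4}.\tag{5}$$

Let $k=\lfloor(c-1)/2\rfloor$, and take $c_0$ large enough that $k\ge21$. Among $c$ components with $u_i/u_*\ge1$, mark the $k$ lightest. Number the components so that $\rho_1$ is the heaviest unmarked one. It is then heaviest overall. Write
$$\rho=\rho_1+\rho_P+\rho_T+\rho_R ,$$
where $\rho_P$ is the sum of the other unmarked components, $\rho_T$ is the sum of the marked components minus $kz$, and $\rho_R=kz-y+\rho_0$. All four measures are positive.

Put $s_P^2=|\rho_P|$. At least $k$ components of $\rho_P$ are as heavy as every marked one, so $|\rho_T|\le s_P^2$. Also $r^2\lesssim|\rho_R|\le r^2$. Hence
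$$r\lesssim s,\qquad s^2\le s_1^2+2s_P^2+r^2 .$$

Factor $\varphi(\omega)=e^{ia\omega+K_\rho(i\omega)}$ accordingly as $\varphi_1\varphi_P\varphi_T\varphi_R$, with $e^{ia\omega}$ placed in $\varphi_R$. As in (5),
$$|\varphi_R|\le\Big(1+\kappa^2\omega^2+\frac{2v_0\omega^2}{k-1}\Big)^{-(k-1)/4}\lesssim(1+r^2\omega^2)^{-5},\qquad|\varphi_R'|\le(\kappa+r^2|\omega|)\,|\varphi_R|.\tag{6}$$

### A.2 Proof of Lemma 5.2

Let $\varepsilon\le1/\sqrt{60}$ be a small absolute constant, chosen in Case 1.

**Case 1: $s_1\le\varepsilon s$.** Either $r^2\ge s^2/3$ or $s_1^2+s_P^2\ge s^2/3$. Every component has $s_i^2\le s^2/60$, so concavity gives
$$\log(1+2s_i^2\omega^2)\ge\frac{60s_i^2}{s^2}\log\Big(1+\frac{s^2\omega^2}{30}\Big).$$
Using (6) in the first event and (5) in the second, we get $|\varphi|\lesssim(1+s^2\omega^2)^{-5}$. The left side of (ii) is therefore $\lesssim s^{-5}\lesssim1/(sr^4)$.

Both $\kappa$ and the support of $\rho$ are bounded by $\sqrt2\,\varepsilon s$. Hence
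$$|\log\varphi(x/s)+x^2/2|\lesssim\varepsilon(|x|+|x|^3).$$
By dominated convergence, $s\,\Lambda[1/(1+\zeta w)]\to1/\sqrt{2\pi}$ as $\varepsilon\to0$, uniformly in all other data. Fix $\varepsilon$ so that this quantity is at least $1/5$. This proves (i).

**Case 2: $s_1>\varepsilon s$.**

*Proof of (i).* The left side is the continuous density at $0$ of $Q_1+X$, where $X$ is independent of $Q_1$, $|\mathbb EX|\le2\kappa$ and $\mathrm{Var}\,X\le s^2+\kappa^2\le2s^2$. Changing both signs if necessary, we may take $Q_1=|u_1|(\xi^2-1)/2+\sqrt{v_1}\,\xi$.

This polynomial in $\xi$ is at most $-s_1/2$ at $\xi=0$ if $|u_1|\ge s_1$, and at $\xi=-1$ otherwise. It is at least $s_1\xi$ for $\xi\ge2$. Put $L=100/\varepsilon$. Then it takes every value in $[-s_1/2,Ls]$ at some $\xi\in[-1,L/\varepsilon]$, where its derivative is $O(s)$. So $Q_1$ has density $\gtrsim1/s$ on that interval.

Since $\kappa\lesssim s/\sqrt c$, we may choose $c_0$ so that $|\mathbb EX|\le\varepsilon s/8$. Cantelli's inequality gives $\Pr(X\le s_1/4)\ge\varepsilon^2/129$. Chebyshev's inequality gives $\Pr(X<-Ls/2)\le32/L^2\le\varepsilon^2/300$. Thus $-X\in[-s_1/4,Ls/2]$ with probability $\gtrsim1$, and (i) follows.

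*Proof of (ii).* We first bound $\varphi_P'$. Each component of $\rho_P$ has $|u_i|\le\sqrt2s_P$. For real $x$ with $|x|\le1/(4s_P)$, the function
$$\zeta\mapsto K_i(x+\zeta)-K_i(x)-\zeta K_i'(x)$$
is the cumulant generating function of the component with endpoint $u_i/(1+xu_i)$ and atom $v_i/(1+xu_i)^3$. That component has mass $\gtrsim s_i^2$. Moreover $K_i(x)\le s_i^2x^2$. By (5),
$$|e^{K_{\rho_P}(x+i\omega)}|\lesssim(1+s_P^2\omega^2)^{-1/4}.$$
Cauchy's estimate gives $|\varphi_P'|\lesssim s_P(1+s_P^2\omega^2)^{-1/4}$. We also have $|\varphi_T|\le1$ and $|\varphi_T'|\le|\rho_T|^{1/2}\le s_P$. Since $s_P\le s\lesssim s_1$, another use of (5) yields
$$|\varphi_1|\,|(\varphi_P\varphi_T)'|\lesssim\frac{s_P}{\sqrt{s_1s_P}\,|\omega|}\lesssim\frac1{|\omega|}.\tag{7}$$

Now we integrate by parts against $\varphi_1$. We have
$$K_1'(\zeta)=\frac{\zeta\,\big(2s_1^2+\zeta u_1(u_1^2+v_1)\big)}{2(1+\zeta u_1)^2},\qquad\text{so}\qquad|K_1'(i\omega)|\ge\frac{s_1^2|\omega|}{2\sqrt{1+u_1^2\omega^2}} .$$
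Let $\psi(\omega)=\omega^4\big/\big(iK_1'(i\omega)\prod_j(1+i\omega w_j)\big)$. It is smooth, and $|\psi|\lesssim(\omega^4+|\omega|^3/r)/s$. Each linear factor of $\psi$ has logarithmic derivative at most $1/|\omega|$ in modulus, so $|\psi'|\lesssim|\psi|/|\omega|$.

The integral in (ii) is $\frac1{2\pi}\int\varphi_1'\,\psi\varphi_P\varphi_T\varphi_R$. The boundary terms vanish by (6). By (6) and (7), its modulus is at most
$$\int|\varphi_1|\,\big|(\psi\varphi_P\varphi_T\varphi_R)'\big|\,d\omega\ \lesssim\ \frac1s\int\frac{|\omega|^3+\omega^2/r}{(1+r^2\omega^2)^3}\,d\omega\ \lesssim\ \frac1{sr^4}.\qquad\square$$

## B Proofs

Call a function of $t=\frac12+i\omega$ *positive definite* if, as a function of $\omega$, it is the Fourier transform of a finite positive measure. Products, positive mixtures and exponentials of such functions are positive definite. Define
$$\mathcal I_T[\Phi]=\frac1{2\pi}\int(1-|\omega|/T)_+\,\pi_0^t\pi_1^{1-t}\,\Phi(t)\,d\omega .$$
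Since the Fejér kernel is nonnegative, $\mathcal I_T[\Phi]\ge0$ for positive definite $\Phi$.

Let $\mathrm{err}_T(\nu)=\mathcal I_T[H_\nu/(t(1-t))]$. It converges to $\mathrm{err}(\nu)$ as $T\to\infty$, uniformly in $\nu$. Along a path of profiles on which $D$ varies smoothly, its derivative is
$$-\tfrac12\,\mathcal I_T[H\dot D].\tag{8}$$

For an instance $(S,m)$, let $R_t=(I+tS)^{-1}$ and $y_t=R_tm$. Define the symmetric bilinear form
$$\mathcal N_t\big((b,\beta),(b',\beta')\big)=b^\top R_1R_tb'+(\beta-t\,b^\top y_t)(\beta'-t\,b'^\top y_t),$$
and write $\mathcal N_t(b,\beta)$ for its quadratic form. We use two identities.

First, differentiation gives $\dot D=\mathrm{tr}(\dot SSR_1R_t)+2\dot m^\top y_t-t\,y_t^\top\dot Sy_t$. Since $v^\top y_t=m^\top v-t(Sv)^\top y_t$,
$$\dot S=vb^\top+bv^\top,\quad\dot m=\beta v\qquad\Longrightarrow\qquad\dot D=2\,\mathcal N_t\big((Sv,m^\top v),(b,\beta)\big).\tag{9}$$

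Second, for real $t\in(0,1)$ the normalized density $f_0^tf_1^{1-t}/H(t)$ is Gaussian, with mean $(1-t)y_t$ and covariance $(I+S)R_t$. Let $\ell(x)=\beta+b^\top R_1(x-m)$ and $L=\log(f_0/f_1)$. Then
$$H(t)\,\mathcal N_t(b,\beta)=\mathbb E_{f_1}\big[\ell^2e^{tL}\big].\tag{10}$$
This extends analytically to $\operatorname{Re}t=\frac12$, where it is positive definite.

**Proof of Lemma 3.2.** The function $1/(1+t\theta)=\int_0^\infty e^{-x(1+t\theta)}dx$ is positive definite. For $\theta\ne0$,
$$-\frac{t(1-t)}{1+t\theta}=(\text{a real affine function of }t)+\frac{1+\theta}{\theta^2}\cdot\frac1{1+t\theta}.$$
So $H_\nu$ is positive definite when $\nu$ consists of finitely many atoms away from $0$. By Lévy's continuity theorem, this holds for every profile. Along the segment from $\nu$ to $\nu'$, the function $H\dot D=H\,D_{\nu'-\nu}$ is therefore positive definite. Apply (8) and let $T\to\infty$. $\square$

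**Proof of Lemma 4.3.** Let $B'=B(I+\alpha B)^{-1}$, $\eta'=(I+\alpha B)^{-1/2}\eta$ and $u_\pm=\tau_\pm/(1+\alpha\tau_\pm)$. Put
$$Q=\frac{B'-u_-I}{u_+-u_-},\qquad w=Q(I-Q)\eta' ,$$
so that $0\preceq Q\preceq I$. If $w\ne0$, the numbers $\gamma_+=w^\top(I-Q)\eta'$ and $\gamma_-=w^\top Q\eta'$ are positive. Define
$$E_+=Q-\frac{ww^\top}{\gamma_+},\qquad E_-=I-Q-\frac{ww^\top}{\gamma_-}.$$
Both are positive semidefinite by Cauchy–Schwarz, and $E_+(I-Q)\eta'=E_-Q\eta'=0$. Set
$$J=\begin{bmatrix}E_+^{1/2}\\E_-^{1/2}\\(\gamma_+^{-1}+\gamma_-^{-1})^{1/2}\,w^\top\end{bmatrix},\qquad\hat Q=\mathrm{diag}\Big(I_k,\ 0_k,\ \frac{\gamma_-}{\gamma_++\gamma_-}\Big).$$
If $w=0$, take $E_+=Q$ and $E_-=I-Q$, and set the last row of $J$ and the last entry of $\hat Q$ to zero. In both cases,
$$J^\top J=I,\qquad J^\top\hat QJ=Q,\qquad\hat QJ\eta'=JQ\eta'.$$

Let $\hat B'=u_-I+(u_+-u_-)\hat Q$ and $\hat\eta'=J\eta'$. Then $J^\top\hat B'J=B'$ and $\hat B'\hat\eta'=JB'\eta'$. It follows that $\hat\eta'^\top\hat B'^j\hat\eta'=\eta'^\top B'^j\eta'$ for $j\le3$.

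Finally, put $\hat B=\hat B'(I-\alpha\hat B')^{-1}$ and $\hat\eta=(I-\alpha\hat B')^{-1/2}\hat\eta'$. The matrix $\hat B$ has the required form. The matrix $(I-\alpha\hat B')^{1/2}J(I-\alpha B')^{-1/2}$ has orthonormal columns and compresses $(\hat B,\hat\eta)$ to $(B,\eta)$. The expansion at $\alpha$ follows from the four matching moments, because
$$\eta^\top(I+tB)^{-1}\eta=\eta'^\top\big(I+(t-\alpha)B'\big)^{-1}\eta'$$
and likewise for the dilated instance. $\square$

**Proof of Lemma 4.4.** The subspaces of type $(p,q)$ form a compact subset of a finite union of Grassmannians. On this set, the function
$$\mathcal E_T(W)=\mathrm{err}_T(\nu(W))-\tfrac1TD_{\nu(W)}(\tfrac12)$$
converges uniformly to $\mathrm{err}$. The dimension bound in the lemma is a closed condition. So it suffices to prove it for one minimizer of each $\mathcal E_T$.

Take a minimizer $W$ of least dimension $k$. The case $k=0$ is trivial. No $v\ne0$ has $Sv=0$ and $m^\top v=0$, since deleting $Wv$ would preserve both the profile and the type. Hence $v\mapsto(Sv,m^\top v)$ is injective, and $\dim\ker S\le1$.

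For unit vectors $v\in\mathbb R^k$ and $x\perp W$, rotate $Wv$ toward $x$. This gives the variation (9) with $(b,\beta)=(W^\top Ax,\mu^\top x)$. The derivative of $\mathcal E_T$ is
$$-\mathcal B\big((Sv,m^\top v),(b,\beta)\big),\qquad\text{where}\quad\mathcal B=\mathcal I_T[H\mathcal N_t]+\tfrac2T\mathcal N_{1/2}.$$
The first term of $\mathcal B$ is positive semidefinite by (10), and the second is strictly positive on nonzero vectors. So $\mathcal B$ is an inner product on $\mathbb R^{k+1}$.

We claim that this derivative vanishes whenever $v\perp\ker S$. If $S$ is nonsingular, all nearby subspaces have type $(p,q)$, and the claim is clear. Otherwise let $v_0$ span $\ker S$. All nearby subspaces with $\det S=0$ have type $(p,q)$, and the derivative of $\det S$ is a nonzero multiple of $(v_0^\top v)(v_0^\top b)$. If this is not identically zero, the claim follows from the Lagrange multiplier rule. If it is identically zero, then $AWv_0=0$. Rotations with $v\perp v_0$ fix $Wv_0$, so they keep $\det S=0$, and the claim again follows.

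Thus every vector $(W^\top Ax,\mu^\top x)$ with $x\perp W$ is $\mathcal B$-orthogonal to a subspace of $\mathbb R^{k+1}$ of dimension at least $k-1$. The map $x\mapsto(W^\top Ax,\mu^\top x)$ on $W^\perp$ therefore has rank at most two. Its kernel is $(W+AW+\mathrm{span}\,\mu)^\perp$, which proves the lemma. $\square$

**Proof of Lemma 4.5.** Let $\Pi$ be the orthogonal projector onto $X^\perp$. For $\lambda\ge0$, put
$$A_\lambda=e^{-\lambda\Pi/2}Ae^{-\lambda\Pi/2},\qquad\mu_\lambda=e^{-\lambda\Pi/2}\mu .$$
These instances start at $(A,\mu)$ and converge to an instance with profile $\nu(X)$. All of them have the same compression to $X$. By interlacing, each $A_\lambda$ satisfies the eigenvalue hypothesis of the lemma.

By (9), $\dot D=-\sum_v\mathcal N_t(A_\lambda v,\mu_\lambda^\top v)$, where $v$ ranges over an orthonormal basis of $X^\perp$. In view of (8) and (10), it suffices to show that
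$$\mathbb E_{f_1}[\ell^2e^{tL}]\big/H_Z(t)$$
is positive definite, for every instance on the path and every affine function $\ell$.

Diagonalize $A_\lambda$, and consider a coordinate with eigenvalue $\theta\ne0$. After completing the square and rescaling, it contributes $-\mathrm{sign}(\theta)z^2/2$ plus a constant to $L$, where $z$ has variance $|\theta|$ under $f_1$.

If $\tau_+>0$, collect $j+2$ such coordinates with $\theta\ge\tau_+$ in a vector $z_+$. Its covariance is at least $\tau_+I$. So we may write $z_+=g+w$, with $g\sim N(0,\tau_+I)$ independent of $w$ and of the other coordinates.

Condition on $w$. Choose a $j$-dimensional subspace orthogonal both to $w$ and to the coefficient vector of $z_+$ in $\ell$. The projection of $g$ onto this subspace does not affect $\ell$, and it contributes $-\frac12\tau_+\chi_j^2$ to $L$. This chi-square variable is independent of $w$ and of the rest of $g$. Treat the negative side in the same way if $\tau_-<0$.

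We obtain $L=L'+L''$, where $L''$ is independent of $(L',\ell)$ and
$$\mathbb E\,e^{tL''}=(1+t\tau_+)^{-j/2}(1+t\tau_-)^{-j/2}=H_Z(t)\,e^{-\gamma t}$$
for a real constant $\gamma$. Therefore $\mathbb E[\ell^2e^{tL}]/H_Z(t)=\mathbb E[\ell^2e^{t(L'-\gamma)}]$, which is positive definite. $\square$
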